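# A short proof of a corrected formula for the stability radius in minimax Boolean programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** Emelichev, Krichko and Nikulin (2004) stated a formula for the stability radius, in the Chebyshev norm, of a non-trivial Pareto optimal solution of a vector minimax Boolean problem. We show that the formula is false in general, and give a short direct proof of a corrected formula under the original assumptions. The same proof shows that the original expression is the radius within which the solution stays weakly efficient. It also yields the original statement whenever that statement is true, in particular for one criterion and for criteria defined by a group of permutations.

**Keywords:** stability radius, minimax criteria, Boolean programming, Pareto optimality, weak efficiency.

## 1. Introduction

The coefficients of an optimization model are seldom known exactly, so one wants to know how large an error a computed solution can tolerate. The stability radius measures this tolerance. For scalar linear Boolean problems it has a classical formula (see Sotskov et al., 1995, and, for a recent proof, Friedlander, 2026). It has also been studied in scheduling, where the objective may be a maximum of sums (see Sotskov et al., 1998).

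With several criteria, the property to be preserved is efficiency. Exact formulas are known for linear criteria (see Emelichev et al., 2002; Emelichev and Kuzmin, 2007), and attainable bounds are known for Savage's minimax criteria (see Emelichev et al., 2010). Theorem 3.2 of Emelichev, Krichko and Nikulin (2004), cited below as EKN, asserts an exact formula when each criterion is the maximum of a linear form over a set of permutations. We know of no other proof of that theorem, and of no correction.

The theorem cannot be proved as printed: Section 4 gives a counterexample with two criteria and three variables. We therefore prove a corrected formula, with no added assumptions, and determine when it agrees with the printed one.

The two estimates we use, Hölder's inequality and a perturbation with entries $\pm\alpha$, are standard and both occur in EKN. The simplification is to fix one maximizer for each criterion before estimating anything. Each of the two chains of minimax inequalities in EKN then becomes a single line about linear forms. No lemmas are needed, and zero and infinite radii require no separate treatment.

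## 2. Statement of the problem

Let $n\ge1$, $m\ge2$, $N_n=\{1,\dots,n\}$ and $\mathbf E^m=\{0,1\}^m$. We are given a feasible set $X\subseteq\mathbf E^m$ with $|X|>1$, a matrix $C\in\mathbf R^{n\times m}$ with rows $C_i$, and a non-empty set $T$ of permutations of $N_m$. For $x\in\mathbf E^m$ define the vector $tx$ by $(tx)_{t(j)}=x_j$, and put $V(x)=\{tx:\ t\in T\}$. The criteria to be minimized over $X$ are

$$f_i(x,C_i)=\max_{t\in T}\sum_{j:\,x_j=1}c_{it(j)}=\max_{b\in V(x)}C_ib,\qquad i\in N_n.$$

For $k\in N_n$, say that $x$ *$k$-dominates* $x^0$ at $C$ if $f_i(x,C_i)\le f_i(x^0,C_i)$ for all $i$, with strict inequality for at least $k$ indices. Let $P_k(C)$ consist of the elements of $X$ that are $k$-dominated by no element of $X$. Thus $P_1(C)$ is the set of efficient (Pareto optimal) solutions, and $P_n(C)\supseteq P_1(C)$ is the set of weakly efficient solutions. The parameter $k$ serves only to treat these two cases together.

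The stability radius of $x^0\in P_k(C)$ is

$$\rho_k(x^0,C)=\inf\{\|C'\|_\infty:\ x^0\notin P_k(C+C')\},\qquad \|C'\|_\infty=\max_{i,j}|c'_{ij}|.$$

An infimum or minimum over the empty set is $\infty$. A number $\varepsilon>0$ is at most $\rho_k$ exactly when all perturbations of norm less than $\varepsilon$ keep $x^0$ in $P_k$. Hence $\rho_1$ is the radius defined in EKN.

For $a\in\mathbf E^m$ put

$$r_i(a,x)=\max_{b\in V(x)}\frac{C_i(b-a)}{\|b-a\|_1},$$

where the quotient is taken to be $0$ if $b=a$. Let $Q=\{x\in X:\ V(x^0)\not\subseteq V(x)\}$. The solution $x^0$ is *trivial* if $Q=\emptyset$. Theorem 3.2 of EKN asserts that every non-trivial efficient solution satisfies

$$\rho_1(x^0,C)=\varphi(x^0,C),\quad\text{where}\quad \varphi(x^0,C)=\min_{x\in Q}\ \max_{i\in N_n}\ \min_{a\in V(x^0)\setminus V(x)}r_i(a,x). \tag{1}$$

To recover the notation of EKN, write $a=t^0x^0$ and $b=tx$. Their denominator $\sigma(x^0,t^0,x,t)$ is $\|b-a\|_1$, and their condition $t^0\in T(x^0,x)$ means $a\notin V(x)$.

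## 3. Basic results

Let $\Gamma_k$ be the set of tuples $(x,a^1,\dots,a^n)$ such that $x\in X$, every $a^i$ lies in $V(x^0)$, and $a^i\notin V(x)$ for at least $k$ indices $i$.

THEOREM 3.1. *For every $k\in N_n$ and every $x^0\in P_k(C)$,*

$$\rho_k(x^0,C)=\min_{(x,a^1,\dots,a^n)\in\Gamma_k}\ \max_{i\in N_n}\ r_i(a^i,x). \tag{2}$$

*Proof.* Suppose that $x\in X$ $k$-dominates $x^0$ at $D=C+C'$. Choose $a^i\in V(x^0)$ with $D_ia^i=f_i(x^0,D_i)$. Then $D_ib\le D_ia^i$ for all $b\in V(x)$. For at least $k$ indices this is strict for every $b$, which forces $a^i\notin V(x)$. So $(x,a^1,\dots,a^n)\in\Gamma_k$, and

$$C_i(b-a^i)\le C'_i(a^i-b)\le\|C'\|_\infty\|b-a^i\|_1,\qquad b\in V(x).$$

Hence $\max_i r_i(a^i,x)\le\|C'\|_\infty$, which proves "$\ge$" in (2).

Conversely, take any tuple in $\Gamma_k$ and any real $\alpha>r:=\max_i r_i(a^i,x)$. Put $c'_{ij}=\alpha(2a^i_j-1)$ and $D=C+C'$. Each coordinate in which a Boolean vector $b$ differs from $a^i$ contributes $-\alpha$ to $C'_i(b-a^i)$, so

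$$D_i(b-a^i)=C_i(b-a^i)-\alpha\|b-a^i\|_1<0,\qquad b\in V(x)\setminus\{a^i\}.$$

Thus $f_i(x,D_i)\le D_ia^i\le f_i(x^0,D_i)$, and the first inequality is strict whenever $a^i\notin V(x)$. So $x$ $k$-dominates $x^0$ at $D$. We have $r\ge0$, since otherwise the choice $\alpha=0$ would contradict $x^0\in P_k(C)$. Therefore $\rho_k(x^0,C)\le\|C'\|_\infty=\alpha$, and letting $\alpha\downarrow r$ proves "$\le$". ∎

The case $k=1$ is the corrected formula. If $x^0$ is trivial, then $\Gamma_1=\emptyset$ and the radius is infinite, which is Theorem 3.1 of EKN.

The rest of this section compares (2) with (1). For $x\in Q$ put

$$u_i(x)=\min_{a\in V(x^0)\setminus V(x)}r_i(a,x),\qquad w_i(x)=\min_{a\in V(x^0)}r_i(a,x).$$

COROLLARY 3.1. *Every non-trivial efficient solution $x^0$ satisfies*

$$\rho_1(x^0,C)=\min_{x\in Q}\max\Big\{\min_{i\in N_n}u_i(x),\ \max_{i\in N_n}w_i(x)\Big\}\ \le\ \varphi(x^0,C)=\rho_n(x^0,C). \tag{3}$$

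*Equality (1) holds if and only if the minimum in (2) for $k=1$ is attained on $\Gamma_n$. In particular, it holds if $n=1$, or if $V(x^0)\cap V(x)=\emptyset$ for all $x\in Q$.*

*Proof.* Only solutions $x\in Q$ occur in (2). Fix one of them. For $k=n$ the vectors $a^i$ range independently over $V(x^0)\setminus V(x)$, so minimizing over them gives $\max_i u_i(x)$. Hence $\rho_n=\varphi$.

For $k=1$ some $a^l$ must lie outside $V(x)$, and the others range over all of $V(x^0)$. Since $w_l(x)\le u_l(x)$, the minimum for a given $l$ is $\max\{u_l(x),\max_i w_i(x)\}$. Minimizing over $l$ and $x$ gives the first equality in (3).

The remaining claims follow from the inclusion $\Gamma_n\subseteq\Gamma_1$, which is an equality in the two cases named. ∎

THEOREM 3.2. *Fix $n$, $m$ and $T$. Equality (1) holds for all $X$, all $C$ and all non-trivial efficient $x^0$ if and only if $n=1$ or any two of the sets $V(x)$, $x\in\mathbf E^m$, are equal or disjoint.*

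*Proof.* Sufficiency follows from Corollary 3.1. For necessity, let $n\ge2$ and let two distinct sets $V(x^0)$, $V(x)$ share a vector $z$. Label them so that $V(x^0)\not\subseteq V(x)$. Take $X=\{x^0,x\}$, put $c_{1j}=2z_j-1$, and let the other rows of $C$ be zero.

Then $C_1(z-a)=\|z-a\|_1$ for all $a\in\mathbf E^m$, so $z$ maximizes $C_1$ on $\mathbf E^m$. The two solutions therefore agree in every criterion, and $x^0$ is efficient and non-trivial. Taking $b=z$ in the definition of $r_1$ gives $\varphi\ge u_1(x)\ge1$. On the other hand, $w_1(x)\le r_1(z,x)=0$, and $u_i(x)=w_i(x)=0$ for $i\ge2$. So $\rho_1=0$ by (3). ∎

## 4. Supplementary remarks

If $T$ is a group, the sets $V(x)$ are its orbits, so (1) holds. When $T$ contains only the identity, the criteria are linear and we recover the known formula for an efficient solution (see Emelichev et al., 2002):

$$\rho_1(x^0,C)=\min_{x\in X\setminus\{x^0\}}\ \max_{i\in N_n}\frac{C_i(x-x^0)}{\|x-x^0\|_1}.$$

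The proof of Theorem 3.1 makes no use of permutations. Formula (2) thus remains true when the $V(x)$ are arbitrary non-empty subsets of $\mathbf E^m$.

We close with an example, independent of Section 3, in which the error in (1) is arbitrarily large. Let $n=2$, $m=3$ and $X=\{x^0,x\}$, where $x^0=(1,0,0)^T$ and $x=(0,1,0)^T$. Let $T$ consist of the identity and the cycle $1\to2\to3\to1$. Then

$$f_i(x^0,C_i)=\max\{c_{i1},c_{i2}\},\qquad f_i(x,C_i)=\max\{c_{i2},c_{i3}\}.$$

For $M>0$ and $\alpha>1$ take

$$C=\begin{bmatrix}0&M&M+2\\0&0&2\end{bmatrix},\qquad C'=\begin{bmatrix}0&1&-1\\ \alpha&0&-1\end{bmatrix}.$$

At $C$ the criterion vectors of $x^0$ and $x$ are $(M,0)$ and $(M+2,2)$. So $x^0$ is efficient, and it stays efficient under every perturbation of norm less than $1$. At $C+C'$ the vectors are $(M+1,\alpha)$ and $(M+1,1)$, so $x^0$ is no longer efficient. Since $\|C'\|_\infty=\alpha$, we get $\rho_1(x^0,C)=1$.

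However, $V(x^0)\setminus V(x)=\{(1,0,0)^T\}$. Hence $x^0$ is non-trivial and

$$\varphi(x^0,C)=\max\Big\{\frac{M+2}{2},\ \frac22\Big\}=1+\frac M2>\rho_1(x^0,C).$$

The example also locates the faulty step in EKN. Their proof of $\rho_1\ge\varphi$ asserts that

$$\max_{b\in V(x)}\big(C_i(b-a)-\|C'_i\|_\infty\|b-a\|_1\big)$$

has the same minimum over $a\in V(x^0)$ as over $a\in V(x^0)\setminus V(x)$. Here, for $i=1$, these minima are $0$ and $M$. A vector common to $V(x^0)$ and $V(x)$ can produce a tie in one criterion, and a strict improvement in the other then destroys efficiency.
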